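# OPTIMAL MOMENT INEQUALITIES FROM GAUSSIAN DATA: A THRESHOLD AT $n^{k-1}$ OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tight bounds on $P(X\in S)$ implied by the moments of order at most $k$ of a random vector in $\mathbb R^n$, when these moments are computed from $N$ independent observations. For fixed even $k\ge4$, large $n$, and Gaussian data, the bounds change character when $N$ has order $n^{k-1}$. If $N\le c_kn^{k-1}$, then with high probability the empirical distribution is the only distribution with the sample moments, so every tight bound collapses to an empirical frequency. If $N\ge C_kn^{k-1}/\varepsilon^2$, then with high probability the tight upper bounds are within a factor $1\pm\varepsilon$ of those given by the true moments, simultaneously for all Borel sets.

The first result extends to elliptical data. It rests on the construction of a nonnegative form of degree $k$ that vanishes exactly on $c_kn^{k-1}$ random lines. A sum of squares of this degree can vanish on only $O(n^{k/2})$ such lines. For every $k\ge3$, the construction also shows that a symmetric $k$-tensor with at most $c_kn^{k-1}$ uniformly random components has, with high probability, these components as its unique nuclear norm decomposition.

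**Key words.** probability bounds, truncated moment problem, nonnegative polynomials, sample complexity, tensor nuclear norm

**AMS subject classifications.** 60E15, 44A60, 90C25, 60B20

## 1. Introduction.

Bertsimas and Popescu [4] treat the best bound on $P(X\in S)$ that follows from the moments of $X$ as the value of a convex optimization problem. The moments are part of the input. In applications they usually come from data, and three questions arise:

1. *Do the sample moments leave room for any distribution other than the empirical one?*
2. *How many observations are needed before the bounds computed from the sample agree with those computed from the true moments?*
3. *Is the answer governed by the number of moments, of order $n^k$, or by the size of the moment matrix, of order $n^{k/2}$?*

We answer these questions for Gaussian data. The critical sample size is neither of the two candidates in the third question.

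DEFINITION 1.1. *Let $\mu$ be a probability measure on $\mathbb R^n$ with finite moments of order $k$. We write $\nu\sim\mu$ if $\nu$ is a probability measure on $\mathbb R^n$ with the same moments of order at most $k$. The tight upper bound for a Borel set $S$ is*
$$Z(S;\mu)=\sup_{\nu\sim\mu}\nu(S).$$

The tight lower bound is $1-Z(S^c;\mu)$, so it is enough to study upper bounds. We call a distribution *elliptical* if it is the image, under an invertible affine map, of the law of $RU$, where $U$ is uniform on the unit sphere and $R>0$ is independent of $U$. Nondegenerate Gaussian and Student distributions are examples.

**The sample bound problem.** Let $X_1,\dots,X_N$ be independent with law $\mu$, and let $\mu_N=\frac1N\sum_i\delta_{X_i}$. Describe $Z(S;\mu_N)$, for all $S$ at once, when $k$ is fixed and $n$ is large.

For an illustration, take $k=4$, the standard Gaussian $\mu$, and $S=\{x_1\ge0\}$. The Chebyshev–Markov–Stieltjes inequality [15] gives $Z(S;\mu)=5/6$. By our results, as $n,N\to\infty$, the bound $Z(S;\mu_N)$ tends in probability to $1/2$ if $N\le cn^3$, and to $5/6$ if $N/n^3\to\infty$. The moments of $x_1$ are estimated accurately in both regimes. In the first, the mixed moments identify every observation.

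**Literature and historical perspective.** For $k=2$ the problem is covariance estimation, and order $n/\varepsilon^2$ Gaussian observations suffice [21]. Delage and Ye [12] build data-driven ambiguity sets from the first two moments. For larger $k$, estimating the moment tensors in the Frobenius norm gives consistency of the tight bounds when $N\gg n^k$. See [9] for sharp estimates in that norm.

The usual criteria for a moment sequence to have a unique representing measure use the kernel of the moment matrix, as in the flat extension theory of Curto and Fialkow [11]. They amount to a sum of squares that vanishes on the atoms; see [6] for the corresponding faces of the cone of nonnegative forms, and [19] for empirical moment matrices. For data with a density, the moment matrix is almost surely nonsingular once $N\ge\binom{n+k/2}{k/2}$, and these criteria no longer apply.

At the other end, the Alexander–Hirschowitz theorem [2] implies, for $k\ge3$ and $n\ge5$, that the sample moments are almost surely interior to the moment cone when $N\ge\binom{n+k}{k}/(n+1)$. Below this value, a generic symmetric tensor decomposition is identifiable among decompositions *with the same number of terms* [10]. That does not exclude measures with more atoms, which is what a tight bound requires.

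The closest results that exclude all competitors concern the tensor nuclear norm. For random tensors of order three, Li, Prater, Shen, and Tang [17] reach rank of order $n^{17/16}$. Kivva and Potechin [16] reach $n^{3/2}$ up to logarithmic factors, with an efficient sum of squares algorithm. Like these authors, we use an interpolating dual certificate of the kind introduced for super-resolution by Candès and Fernandez-Granda [8].

Blekherman [5] showed by a volume computation that nonnegative forms greatly outnumber sums of squares in high dimension. This suggests that uniqueness could persist beyond $n^{k/2}$ atoms. To our knowledge, that had not been proved for any larger power of $n$.

**Goals and contributions.** All results concern fixed $k$ and large $n$, and hold with high probability.

1. In section 2, we state the threshold theorem for even $k\ge4$ and reduce it to two statements about polynomials. The tight bounds collapse for $N\le cn^{k-1}$ elliptical observations. They are uniformly accurate for $N\ge Cn^{k-1}/\varepsilon^2$ Gaussian observations.

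2. In section 3, we prove norm estimates, free of logarithmic factors, for random matrices built from tensor products. We also give a decoupling lemma that allows their coefficients to depend on the whole sample.

3. In section 4, for every $k\ge3$, we construct a form of degree $k$ whose modulus on the sphere is maximal exactly at $cn^{k-1}$ uniformly random pairs of antipodal points. For $k=3$, this gives nuclear norm recovery of random symmetric tensors of rank $cn^2$. We do not give an efficient algorithm.

4. In section 5, for even $k\ge4$, we show that $Cn^{k-1}/\varepsilon^2$ Gaussian observations estimate the mean of every nonnegative polynomial of degree at most $k$ with relative error $\varepsilon$.

TABLE 1. *The sample bound problem for Gaussian data and even $k\ge4$.*

| Sample size | Conclusion | Source |
|---|---|---|
| $N\le cn^{k/2}$ | only $\mu_N$ has the sample moments | sums of squares [6], [11] |
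| $N\le cn^{k-1}$ | only $\mu_N$ has the sample moments | Theorem 2.1(a) |
| $N\ge\binom{n+k}{k}/(n+1)$ | the sample moments are interior | [2] |
| $N\ge Cn^{k-1}/\varepsilon^2$ | all upper bounds are accurate to a factor $1\pm\varepsilon$ | Theorem 2.1(b) |

## 2. Primal and dual formulations of the threshold.

Throughout, $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line. The dimension $n$ exceeds a constant depending only on $k$.

THEOREM 2.1 (threshold). *Let $k\ge4$ be even.*

(a) *If $\mu$ is elliptical and $N\le cn^{k-1}$, then with probability at least $1-\exp(-cn^{1/4})$, every probability measure supported on $\{X_1,\dots,X_N\}$ is determined by its moments of order at most $k$. In particular, $Z(S;\mu_N)=\mu_N(S)$ for every Borel set $S$.*

(b) *If $\mu$ is a nondegenerate Gaussian, $0<\varepsilon<1$, and $N\ge Cn^{k-1}/\varepsilon^2$, then with probability at least $1-e^{-n}$,*
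$$(1-\varepsilon)Z(S;\mu)\le Z(S;\mu_N)\le(1+\varepsilon)Z(S;\mu)\qquad\text{for every Borel set }S.$$

The two parts come from the following dual statements, proved in sections 4 and 5.

THEOREM 2.2 (interpolation). *Let $k\ge3$ and $N\le cn^{k-1}$. Fix signs $\varsigma_1,\dots,\varsigma_N$, and let $U_1,\dots,U_N$ be independent and uniform on the unit sphere of $\mathbb R^n$. With probability at least $1-\exp(-cn^{1/4})$, there is a form $h$ of degree $k$ such that $h(U_i)=\varsigma_i$ for all $i$ and*
$$|h(y)|\le1-c\min_{i,\pm}|y\pm U_i|^2\qquad\text{for all }|y|=1.$$

THEOREM 2.3 (nonnegative polynomials). *Let $k\ge4$ be even, let $\mu$ be the standard Gaussian measure, and let $N\ge n^{k-1}$. With probability at least $1-e^{-n}$, every polynomial $g\ge0$ of degree at most $k$ satisfies*
$$\Big|\int g\,d\mu_N-\int g\,d\mu\Big|\le C\sqrt{\frac{n^{k-1}}N}\int g\,d\mu .$$

*Proof of Theorem* 2.1. Both statements are invariant under invertible affine maps.

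(a) We may assume $X_i=R_iU_i$. Take $h$ from Theorem 2.2 with all signs positive. The form $|x|^k-h(x)$ is nonnegative and vanishes exactly on the lines $\mathbb RU_i$.

For small $c$, $N$ is at most the dimension of the space of symmetric $(k-1)$-tensors. The tensors $U_i^{\otimes(k-1)}$ are then almost surely linearly independent, because a nonzero form vanishes only on a null subset of the sphere. The same holds for the $U_i^{\otimes k}$.

Let $\nu\sim\sum_ip_i\delta_{X_i}$. Since $\nu$ integrates $|x|^k-h$ to zero, it is supported on the lines. Let $\nu_i$ be its restriction to $\{tX_i:t\neq0\}$, regarded as a measure in $t$. Linear independence gives $\int t^{k-1}d\nu_i=\int t^kd\nu_i=p_i$.

The polynomial $\psi(t)=(k-1)t^k-kt^{k-1}+1$ is nonnegative and vanishes only at $t=1$. Moreover,
$$\nu(\{0\})+\sum_i\int\psi\,d\nu_i=1-\sum_ip_i=0 .$$
Hence $\nu(\{0\})=0$ and $\nu_i=p_i\delta_1$.

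(b) Assume that $\mu$ is standard, and choose $C$ so that the relative error in Theorem 2.3 is at most $\varepsilon/2$. The signed measures $\mu_N-(1-\varepsilon)\mu$ and $(1+\varepsilon)\mu-\mu_N$ then give a positive integral to every nonzero nonnegative polynomial of degree at most $k$. Their moment vectors are therefore interior to the dual of the cone of these polynomials.

This dual is the closure of the cone of moment vectors of positive measures, and a convex set has the same interior as its closure. So the two signed measures have the same moments as some positive measures $\lambda_-$ and $\lambda_+$, respectively.

If $\nu\sim\mu$, then $(1-\varepsilon)\nu+\lambda_-\sim\mu_N$. If $\nu\sim\mu_N$, then $(\nu+\lambda_+)/(1+\varepsilon)\sim\mu$. Evaluating these measures on $S$ gives the two inequalities. □

For odd $k\ge5$, the same proof gives Theorem 2.1 with $n^{k-2}$ in place of $n^{k-1}$, since a nonnegative polynomial has even degree.

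COROLLARY 2.4 (nuclear norm). *Under the assumptions of Theorem* 2.2, *and with the same probability, the following holds for every $T=\sum_i\lambda_iU_i^{\otimes k}$ with $\varsigma_i\lambda_i>0$. If $T=\sum_j\tau_jy_j^{\otimes k}$ with $|y_j|=1$ and $\tau_j\ne0$, then $\sum_j|\tau_j|\ge\sum_i|\lambda_i|$. Equality forces the two decompositions to coincide after parallel terms are merged.*

*Proof.* We have $\sum_i|\lambda_i|=\sum_i\lambda_ih(U_i)=\sum_j\tau_jh(y_j)\le\sum_j|\tau_j|$. Equality forces each $y_j$ to be one of the $\pm U_i$, and the $U_i^{\otimes k}$ are linearly independent. □

## 3. Random matrices with tensor structure.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $A'$ for the transpose. The injective norm $\|T\|_\vee$ of a $k$-tensor is the maximum of $|T(y^1,\dots,y^k)|$ over unit vectors. For a random element $Y$ of a normed space, $\|Y\|_p=(E\|Y\|^p)^{1/p}$.

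We use three known facts about Gaussian vectors.

**(F1)** (Maurey and Pisier [20].) Let $f$ be a polynomial map into a finite-dimensional normed space, and let $x,\tilde x$ be independent standard Gaussian vectors. For $p\ge1$,
$$\|f(x)-Ef(x)\|_p\le\tfrac\pi2\|Df(x)\tilde x\|_p.$$

**(F2)** If $\xi,\tilde\xi$ are centered Gaussian vectors with $\operatorname{Cov}\xi\preceq K^2\operatorname{Cov}\tilde\xi$, then $\|\xi\|_p\le K\|\tilde\xi\|_p$ for every seminorm. This follows from Jensen's inequality.

**(F3)** (Bandeira, Boedihardjo, and van Handel [3, Theorem 1.2], with Gaussian concentration.) Let $Y$ be a centered Gaussian $d_1\times d_2$ matrix. Put $\sigma^2=\max(\|EYY'\|,\|EY'Y\|)$, and let $v^2$ be the operator norm of the covariance matrix of its entries. Then
$$\|Y\|_p\le C\big(\sigma+v\log^{3/2}(d_1+d_2)+v\sqrt p\big).$$

We also use the inequality $\|\max_{i\le M}|Y_i|\|_p\le M^{1/p}\max_i\|Y_i\|_p$, and the bound $C(\sqrt{d_1}+\sqrt{d_2}+\sqrt p)$ for the $L^p$ norm of a standard Gaussian matrix [21].

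Let $m$ be large, and fix dimensions $m_1,\dots,m_k\in[m,2m]$, which we call *modes*. A *normalized Gaussian* is a vector with independent $N(0,1/m)$ entries.

### 3.1. Independent factors.

The first lemma compares a matrix with operator coefficients to a Wishart matrix. The method follows Haagerup and Thorbjørnsen [13] and Buchholz [7].

LEMMA 3.1. *Let $x_i^s\in\mathbb R^{m_s}$, $i\le N$, $s\le k$, be independent normalized Gaussians. Let $B_1,\dots,B_N$ be positive semidefinite $d\times d$ matrices with $d\le(2m)^k$. Then*
$$\Big\|\sum_ix_i^1(x_i^1)'\otimes B_i\Big\|_m\le C\Big(\max_i\|B_i\|+\frac1m\Big\|\sum_iB_i\Big\|\Big).\tag{3.1}$$
*If $z_i=x_i^1\otimes\dots\otimes x_i^l$ with $l\le k$, then*
$$\Big\|\sum_iz_iz_i'\Big\|_m\le C\Big(1+\frac N{m^l}\Big).\tag{3.2}$$

*Proof.* Write $x_i=x_i^1$, $\beta=\max_i\|B_i\|>0$, and $M=\lceil\|\sum B_i\|/\beta\rceil$. The trace of the $m$th power of the matrix in (3.1) is
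$$\sum_{i_1,\dots,i_m}\langle x_{i_1},x_{i_2}\rangle\cdots\langle x_{i_m},x_{i_1}\rangle\operatorname{tr}(B_{i_1}\cdots B_{i_m}).$$
Apply Wick's formula. Each pairing $\pi$ of the $2m$ Gaussian factors contributes a weight $\kappa_\pi\ge0$ that does not depend on $N$ or on the $B_i$. It also requires $(i_1,\dots,i_m)$ to be constant on the classes of a partition of the positions $\{1,\dots,m\}$. Let $r(\pi)$ be the number of classes. We claim that the sum of $B_{i_1}\cdots B_{i_m}$ over such tuples has norm at most $\beta^mM^{r(\pi)}$.

To see this, attach to each class its own tensor factor $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$. To a position that is alone in its class, assign the operator $\sum_iB_i$. In a larger class, assign $\sum_iB_i\otimes e_0e_i'$ to the first position, $\sum_iB_i\otimes e_ie_0'$ to the last, and $\sum_iB_i\otimes e_ie_i'$ to the others. The four kinds of operator have norms at most $\beta M$, $\beta\sqrt M$, $\beta\sqrt M$, and $\beta$. Their ordered product, compressed to $e_0$ in every attached factor, is the required sum. This proves the claim.

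The expected trace is thus at most $d\beta^m\sum_\pi\kappa_\pi M^{r(\pi)}$. By the case $N=M$, $B_i=1$, this equals $d\beta^mE\operatorname{tr}(VV')^m$, where $V$ is an $m_1\times M$ matrix of independent $N(0,1/m)$ entries. Taking $m$th roots gives (3.1).

For (3.2), apply (3.1) to one mode at a time, conditionally on the remaining modes. Use $\|\max_i|x_i^s|^2\|_m\le C(1+m^{-1}\log N)$ and $(1+m^{-1}\log N)^l\le C(1+N/m^l)$. □

From now until the end of section 4, we assume $k\ge3$ and $N\le m^{k-1}$, and we put
$$q=\lfloor\sqrt m\rfloor,\qquad\alpha=\frac N{m^{k-1}}+\frac1{\sqrt m}.$$
Note that $N^{1/q}\le C$.

Let $x_i^s,y_j^s\in\mathbb R^{m_s}$ be independent normalized Gaussians. Define a linear map from $(\mathbb R^{m_s})^N$ to the space of $k$-tensors by
$$\Phi_s\xi=\sum_ix_i^1\otimes\dots\otimes x_i^{s-1}\otimes\xi_i\otimes x_i^{s+1}\otimes\dots\otimes x_i^k .$$
Define $\Psi_s$ in the same way from the $y_j^s$.

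LEMMA 3.2. (a) *For all modes $s,t$, equal or not, $\|\Phi_s'\Psi_t\|_q\le C\sqrt\alpha$.*

(b) *For $s\ne t$, put $c_{ij}=\prod_{a\ne s,t}\langle x_i^a,y_j^a\rangle$. Then*
$$\Big\|\max_i\Big\|\sum_{j\ne i}c_{ij}\,y_j^t(y_j^s)'\Big\|\Big\|_q\le C\sqrt\alpha .$$

(c) *The injective norm of $\sum_jy_j^1\otimes\dots\otimes y_j^k$ is at most $C$ in $L^q$.*

*Proof.* Fix $s\ne t$. Let $v_i$ and $w_j$ be the tensor products of the $x_i^a$ and of the $y_j^a$ over the other $k-2$ modes, so that $c_{ij}=\langle v_i,w_j\rangle$. Put
$$W=\sum_j(y_j^s\otimes w_j)(y_j^s\otimes w_j)',\qquad K_i=W^{1/2}(I_{m_s}\otimes v_i),$$
$$\beta=\max_i\|K_i'K_i\|,\qquad\Lambda=\Big\|\sum_iK_iK_i'\Big\|.$$
We first show that
$$\|\beta+\Lambda/m\|_q\le C\alpha.\tag{3.3}$$
Since $\Lambda\le\|W\|\,\|\sum v_iv_i'\|$, the bound for $\Lambda/m$ follows from (3.2).

Next, $K_i'K_i=\sum_jc_{ij}^2\,y_j^s(y_j^s)'$. By (3.1) with $d=1$, its $L^q$ norm is at most
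$$C\Big\|\max_jc_{ij}^2+\frac1m\sum_jc_{ij}^2\Big\|_q.$$
As $k\ge3$, the product $c_{ij}$ has at least one factor, so $\|c_{ij}^2\|_q\le Cq/m\le C\alpha$. Also $\sum_jc_{ij}^2\le|v_i|^2\|\sum w_jw_j'\|$, which is at most $C(1+N/m^{k-2})$ in $L^q$. This proves (3.3).

(a) With the modes suitably ordered, $\Psi_t\Psi_t'=W\otimes I_{m_t}$ and $(W^{1/2}\otimes I)\Phi_s\xi=\sum_iK_i\xi_i\otimes x_i^t$. Therefore
$$\|\Phi_s'\Psi_t\|^2=\Big\|\sum_iK_iK_i'\otimes x_i^t(x_i^t)'\Big\|.$$
The $x_i^t$ are independent of the $K_i$, so (3.1) and (3.3) give the result for distinct modes.

For equal modes, $\Phi_t'\Psi_t$ is the tensor product of $I_{m_t}$ with the matrix $[c_{ij}\langle x_i^s,y_j^s\rangle]_{ij}$. The latter has the same norm as the matrix with columns $K_ix_i^s$. Given the $K_i$, this matrix is Gaussian with independent columns, and it has $\sigma^2\le2\beta+\Lambda/m$ and $v^2\le\beta/m$. Apply (F3) and (3.3).

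(b) Condition on everything but the $y_j^t$. The $i$th matrix then has independent Gaussian rows with covariance at most $K_i'K_i/m$. Its conditional $L^q$ norm is thus at most $C\sqrt\beta$. Take the maximum over $i$ and use (3.3).

(c) Condition on $z_j=y_j^2\otimes\dots\otimes y_j^k$. The value of the tensor at any $k$ unit vectors is Gaussian with variance at most $\|\sum z_jz_j'\|/m$. The injective norm is at most twice the maximum over a product of $1/(2k)$-nets, which has at most $C^m$ points. Its conditional $L^m$ norm is therefore at most $C\|\sum z_jz_j'\|^{1/2}$. Apply (3.2). □

### 3.2. Coefficients that depend on the sample.

Let $\mathcal R=\bigoplus_{i\le N,\,s\le k}\mathbb R^{m_s}$. Let $u=(u_i^s)\in\mathcal R$ have independent blocks, each uniform on its unit sphere. Let $\zeta,\zeta_0,\zeta_1,\dots$ be independent normalized Gaussians in $\mathcal R$, independent of $u$. Derivatives are taken in the ambient space $\mathcal R$.

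Iterating (F1), as in part (b) below, is a known device; see Adamczak and Wolff [1]. Part (c) is the main tool of this paper. It replaces a coefficient vector $\rho(u)$ by an independent Gaussian, at the price of only the *first* derivative of $\rho$, whatever its degree.

LEMMA 3.3. *All maps below are polynomial, with values in finite-dimensional normed spaces.*

(a) *For $1\le p\le q$, $\|f(u)-Ef(u)\|_p\le C\|Df(u)\zeta\|_p$.*

(b) *Let $f$ be homogeneous of degree $l\le2k$, with $ED^jf(u)=0$ for $0\le j<l$. Then for $0\le j\le l$,*
$$\|D^jf(u)[\zeta_1,\dots,\zeta_j]\|_q\le C\|D^lf[\zeta_1,\dots,\zeta_l]\|_q .$$

(c) *Let $B(u)$ be a linear map on $\mathcal R$ that, as a function of $u$, satisfies the assumptions of* (b). *Let $\rho:\mathcal R\to\mathcal R$ satisfy*
$$E\big[D^jB(u)[z_1,\dots,z_j]\,\rho(u)\big]=0\qquad\text{for }0\le j\le l\text{ and all fixed }z_1,\dots,z_j.\tag{3.4}$$
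*If $p\ge1$ and $1/p=1/\bar p+1/q$, then*
$$\|B(u)\rho(u)\|_p\le C\,\|D\rho(u)\|_{\bar p}\;\|D^lB[\zeta_1,\dots,\zeta_l]\,\zeta_0\|_q .$$

*Proof.* (a) Write $u_i^s=g_i^s/|g_i^s|$, where $g$ is a normalized Gaussian. The proof of (F1) integrates the derivative along the path $g\cos\theta+\tilde g\sin\theta$. Almost surely no block vanishes on this path, so (F1) applies to $f(u)$ as a function of $g$.

The resulting derivative is $Df(u)\xi$, where $\xi_i^s=(I-u_i^s(u_i^s)')\tilde g_i^s/|g_i^s|$. Given $g$, the covariance of $\xi$ is at most $\Theta^2I/m$, with $\Theta=\max|g_i^s|^{-1}$. The variable $\Theta$ is independent of $u$. The negative moments of the chi-square distribution give $E\Theta^{m/2}\le kNC^m$, so $\|\Theta\|_q\le C$. Now apply (F2).

(b) Apply (a) repeatedly, conditionally on the Gaussians already introduced.

(c) Put $B_j=D^jB(u)[\zeta_1,\dots,\zeta_j]$, so that $B_{l+1}=0$. By (3.4), part (a), and the product rule,
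$$\|B_j\rho\|_p\le C\|B_{j+1}\rho\|_p+C\|B_j\,D\rho(u)\zeta_0\|_p .$$
Given $u$, the vector $D\rho(u)\zeta_0$ is Gaussian with covariance at most $\|D\rho(u)\|^2I/m$. By (F2) and Hölder's inequality, the last norm is at most $\|D\rho\|_{\bar p}\|B_j\zeta_0\|_q$. By part (b), $\|B_j\zeta_0\|_q\le C\|B_l\zeta_0\|_q$. Iterating over $j=0,\dots,l$ finishes the proof. □

## 4. The sample bound problem below the threshold.

In this section we prove Theorem 2.2. We first solve an interpolation problem for multilinear forms. We then analyze the leading term of the solution, and finally combine $k+1$ multilinear forms into one form on $\mathbb R^n$.

Let $u$ be as in section 3.2. Fix $b_1,\dots,b_N\in[-1,1]$, and put
$$T_0=\sum_ib_i\,u_i^1\otimes\dots\otimes u_i^k .$$

### 4.1. Exact interpolation by a multilinear form.

PROPOSITION 4.1. *If $\alpha\le c$, then with probability at least $1-2\exp(-cm^{1/4})$ there is a tensor $T$ such that $\|T-T_0\|_\vee\le C\sqrt\alpha$ and*
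$$T(u_i^1,\dots,u_i^{s-1},\,\cdot\,,u_i^{s+1},\dots,u_i^k)=b_iu_i^s\qquad\text{for all }i,s.\tag{4.1}$$

*Proof.* **Step 1: the iteration.** Let $(A_iT)^s$ denote the left side of (4.1), and let $A=(A_i)_i$. This map takes tensors to $\mathcal R$, and its transpose is
$$A'r=\sum_{j,t}u_j^1\otimes\dots\otimes u_j^{t-1}\otimes r_j^t\otimes u_j^{t+1}\otimes\dots\otimes u_j^k.$$
Let $O$ be the operator on $\mathcal R$ with blocks $A_iA_j'$ for $i\ne j$, and with zero blocks for $i=j$. Define $Q$ by
$$(Qw)_i^s=w_i^s-(1-\tfrac1k)\langle w_i^s,u_i^s\rangle u_i^s.$$
Consider the following polynomial functions of $u$:
$$w^{(0)}=(b_iu_i^s)_{i,s},\qquad r^{(\ell)}=Qw^{(\ell)},\qquad w^{(\ell+1)}=-Or^{(\ell)} .$$

Call $w$ *balanced* if, for each $i$, $\langle w_i^s,u_i^s\rangle$ does not depend on $s$. The vector $w^{(0)}$ is balanced. So is each later $w^{(\ell)}$, since its $i$th component lies in the range of $A_i$.

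We have $(A_iA_i'r_i)^s=r_i^s+u_i^s\sum_{t\ne s}\langle r_i^t,u_i^t\rangle$. It follows that $A_iA_i'(Qw)_i=w_i$ for balanced $w$. Hence
$$AA'r^{(\ell)}=w^{(\ell)}-w^{(\ell+1)}.$$

Suppose that $\|O\|\le1/2$. Since $\|Q\|\le1$ and $\|A\|^2\le k+\|O\|$, we have
$$|A'r^{(\ell)}|\le C2^{-\ell}\sqrt N.\tag{4.2}$$
The sum $T=\sum_{\ell\ge0}A'r^{(\ell)}$ then converges and satisfies (4.1). Its first term is $T_0$. It remains to bound $\|O\|$ and the injective norms of the other terms.

**Step 2: signs.** Multiply each block $u_i^s$ by a sign $\sigma_i^s$, and put $\chi_i=\prod_s\sigma_i^s$. This preserves the law of $u$. It replaces $A$ by $\Sigma A$ and $O$ by $\Sigma O\Sigma$, where $\Sigma$ multiplies block $(i,s)$ by $\chi_i\sigma_i^s$. The operator $Q$ is unchanged and commutes with $\Sigma$.

The iterates are linear in $b$. When $b$ is the $a$th unit vector, $w^{(0)}$ is replaced by $\chi_a\Sigma w^{(0)}$. By induction, block $(j,t)$ of both $w^{(\ell)}$ and $r^{(\ell)}$ is then multiplied by
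$$\chi_a\chi_j\sigma_j^t.\tag{4.3}$$

Call a monomial in $u$ *admissible for $(j,t)$* if it is a product of coordinates from distinct blocks, each of which is

- a block $(j,t')$ with $t'\ne t$, or
- one of at most $k-1$ blocks of a single observation $i\ne j$.

The constant monomial is admissible. No admissible monomial transforms according to (4.3). Indeed, if $a=j$, then (4.3) equals $\sigma_j^t$. If $a\ne j$, then (4.3) involves all $k$ blocks of observation $a$.

Consequently, for every $b$, block $(j,t)$ of $w^{(\ell)}$ and of $r^{(\ell)}$ is orthogonal in $L^2$ to all monomials admissible for $(j,t)$. In particular, $Ew^{(\ell)}=0$.

The entries of $O$ and of $A'$ that multiply block $(j,t)$ are linear combinations of such monomials, and so are all their derivatives. Nonconstant admissible monomials have mean zero. Thus Lemma 3.3(b) applies to $O$. Lemma 3.3(c) applies with $\rho=r^{(\ell)}$ to each of the maps
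$$B(u)\rho=A'\rho,\qquad B(u)\rho=\big(\delta\mapsto DO(u)[\delta]\rho\big).$$
We measure the first in the injective norm and the second in the operator norm.

**Step 3: three estimates.** Let $\rho=r^{(\ell)}$, $p\ge1$, and $1/p=1/\bar p+1/q$. We claim that
$$\|O\|_q\le C\sqrt\alpha,\qquad\|DO(u)[\cdot]\rho\|_p\le C\sqrt\alpha\,\|D\rho\|_{\bar p},\qquad\big\|\|A'\rho\|_\vee\big\|_p\le C\|D\rho\|_{\bar p}.\tag{4.4}$$

The block of $O$ from $(j,t)$ to $(i,s)$ is linear in each of $2k-2$ vectors, of which $k-1$ belong to $i$ and $k-1$ belong to $j$. Call these its *slots*. The derivative of $O$ of order $2k-2$ is a sum over $s$, $t$, and all assignments of its arguments to the slots. There are at most $C$ terms.

For the first estimate, the arguments are independent Gaussians. Each term is then distributed as $\Phi_s'\Psi_t$ with its block diagonal removed. Removing the block diagonal at most doubles the norm, so Lemma 3.2(a) applies.

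For the second estimate, we must bound the operator
$$\delta\mapsto D^{2k-2}O[\delta,\zeta_1,\dots,\zeta_{2k-3}]\,\zeta_0.$$
If $\delta$ occupies the slot of $j$ in mode $t'$, the term is distributed as $\Phi_s'\Psi_{t'}$ with its block diagonal removed. Here $\zeta_0$ supplies the vectors $y_j^t$. If $\delta$ occupies a slot of $i$, the term is block diagonal, and its blocks are the matrices of Lemma 3.2(b). In both cases the $L^q$ norm is at most $C\sqrt\alpha$.

For the third estimate, $D^{k-1}A'[\zeta_1,\dots,\zeta_{k-1}]\zeta_0$ is a sum of at most $C$ tensors of the kind in Lemma 3.2(c). This proves (4.4).

**Step 4: contraction.** The definition of $Q$ gives
$$\|Dr^{(\ell)}\|\le\|Dw^{(\ell)}\|+2\max_{i,s}|(w^{(\ell)})_i^s|.$$
Apply Lemma 3.3(a) and (F2) to $w^{(\ell)}$, with the norm $\max_{i,s}|w_i^s|$. Since $Ew^{(\ell)}=0$ and $\|\max_{i,s}|\zeta_i^s|\|_q\le C$, we obtain
$$\|Dr^{(\ell)}\|_p\le C\|Dw^{(\ell)}\|_p\qquad(1\le p\le q).$$

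Put $p_\ell=q/(\ell+1)$. The product rule, Hölder's inequality, and (4.4) give
$$\|Dw^{(\ell+1)}\|_{p_{\ell+1}}\le C\sqrt\alpha\,\|Dw^{(\ell)}\|_{p_\ell}\qquad(\ell+2\le q).$$
Since $\|Dw^{(0)}\|\le1$, the last estimate in (4.4) yields
$$\big\|\|A'r^{(\ell)}\|_\vee\big\|_{p_{\ell+1}}\le C(C\sqrt\alpha)^\ell .$$

Sum this over $1\le\ell\le\sqrt q$, where $p_{\ell+1}\ge cm^{1/4}$. For small $\alpha$, Markov's inequality shows that these terms have total injective norm at most $C\sqrt\alpha$, except with probability $\exp(-cm^{1/4})$.

By (4.4), $\|O\|\le1/2$ except with probability $e^{-q}$. On this event, (4.2) bounds the terms with $\ell>\sqrt q$ by $C2^{-\sqrt q}\sqrt N\le\sqrt\alpha$ in total. □

### 4.2. The leading term.

At any given point, only a bounded number of the summands of $T_0$ matter.

LEMMA 4.2. *For each $0<\delta\le1/(2k)$ there are $\alpha_0>0$ and $K_0$, depending only on $k$ and $\delta$, with the following property. If $\alpha\le\alpha_0$, then with probability at least $1-\exp(-cm^{1/3})$:*

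(a) *For every mode $s$, vector $y$, and index set $I$,*
$$\sum_{i\in I}\langle u_i^s,y\rangle^2\le(1+|I|m^{-1/3})|y|^2.$$

(b) *For all $y^1,\dots,y^k$ in the unit balls there is a set $I_0$ with $|I_0|\le K_0$ such that every $I\supseteq I_0$ with $|I|\le m^{1/3}$ satisfies*
$$\Big|\sum_{i\notin I}b_i\prod_s\langle u_i^s,y^s\rangle\Big|\le C\delta.$$
*The constant $C$ does not depend on $\delta$.*

*Proof.* Note that small $\alpha$ forces $m$ to be large. By concentration on the sphere, $|\langle u_i^s,u_j^s\rangle|\le m^{-1/3}$ for all $s$ and all $i\ne j$, except with probability $2kN^2\exp(-m^{1/3}/2)$. This gives (a), by bounding the row sums of the Gram matrix.

For (b), put $K=2k\log(3/\delta)+2$ and $\lambda=Km/\delta$, and define $\tau$ by $\tau^{1-2/k}=\delta/(4K)$. Fix $y^1,\dots,y^k$, and set
$$\xi_i^s=\langle u_i^s,y^s\rangle,\qquad Y_i=b_i\prod_s\xi_i^s,\qquad\tilde Y_i=Y_i\mathbf 1\{|Y_i|\le\tau\}.$$
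By the arithmetic–geometric mean inequality,
$$|\tilde Y_i|\le\tau^{1-2/k}\,\frac1k\sum_s(\xi_i^s)^2.\tag{4.5}$$
In particular, $\lambda|\tilde Y_i|\le\frac m4\sum_s(\xi_i^s)^2$.

The even moments of $\xi_i^s$ are at most those of $N(0,1/m)$, so $E[(\xi_i^s)^2e^{m(\xi_i^s)^2/4}]\le C/m$. Since $\tilde Y_i$ is symmetric,
$$Ee^{\lambda\tilde Y_i}\le1+\lambda^2E[\tilde Y_i^2e^{\lambda|\tilde Y_i|}]\le1+C\lambda^2m^{-k}.$$
For small $\alpha_0$, it follows that
$$P\Big(\Big|\sum_i\tilde Y_i\Big|>\delta\Big)\le2\exp\big(-Km+C\alpha K^2m/\delta^2\big)\le2e^{-(K-1)m}.$$
A product of $\delta$-nets of the unit balls has at most $(3/\delta)^{2km}$ points. Except with probability $2e^{-m}$, we therefore have $|\sum\tilde Y_i|\le\delta$ at all of them.

At a net point, let $I_0=\{i:|Y_i|>\tau\}$. Part (a), applied to subsets of $I_0$ of size at most $m^{1/3}$, gives $|I_0|\le2/\tau^2$. If $I\supseteq I_0$ and $|I|\le m^{1/3}$, then (a) and (4.5) give $\sum_{i\in I\setminus I_0}|Y_i|\le\delta$. Thus $|\sum_{i\notin I}Y_i|\le2\delta$ at the net point.

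By (a) and the Cauchy–Schwarz inequality in two modes, any sum of at most $m^{1/3}$ summands of $T_0$ has injective norm at most $2$. So $|T_0|\le3$ on the net, and $\|T_0\|_\vee\le3/(1-k\delta)\le6$. The sum over $i\notin I$ therefore has injective norm at most $8$. Moving from a net point to any point that it approximates changes this sum by at most $8k\delta$. □

### 4.3. From multilinear forms to a form on $\mathbb R^n$.

Split the coordinates of $\mathbb R^n$ into $k+1$ blocks, numbered $0,\dots,k$, each of size $m$ or $m+1$, where $m=\lfloor n/(k+1)\rfloor$. Write $y^s$ for block $s$ of $y$. The extra block is needed because the blocks of an observation do not have equal norms.

For a unit vector $x$ with nonzero blocks, put
$$\theta_s=|x^s|^2,\qquad z_s=\frac{\langle x^s,y^s\rangle}{\theta_s},\qquad\varphi_x(y)=\sum_{a=0}^k(1-k\theta_a)\prod_{s\ne a}z_s .$$
Let $P_x$ be the orthogonal projection onto the span of the $k+1$ blocks of $x$. Then $|P_xy|^2=\sum_s\theta_sz_s^2$.

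LEMMA 4.3. *There is $c_1>0$ such that, if $|\theta_s-1/(k+1)|\le c_1$ for all $s$, then $\varphi_x(x)=1$, $|\varphi_x(y)|\le|P_xy|^k$ for all $y$, and*
$$1-|\varphi_x(y)|\ge c_1\min_\pm|y\pm x|^2\qquad\text{for }|y|=1.$$

*Proof.* Regard $\varphi_x$ as a function of $z$, and restrict it to the ellipsoid $\sum\theta_sz_s^2=1$. At $z=\mathbf 1$ its value is $1$ and its partial derivatives are $k\theta_s$. So $\pm\mathbf 1$ are critical points of the restriction, with critical values of modulus one, for every $\theta$.

If all $\theta_s$ are equal, Maclaurin's inequality gives, on the ellipsoid,
$$|\varphi_x|\le\Big(\frac1{k+1}\sum_s|z_s|\Big)^k\le1-\frac1{2(k+1)}\sum_s(|z_s|-1)^2 .$$
Moreover, $|\varphi_x|=1$ requires the $k+1$ products to have the same sign, and hence $z=\pm\mathbf 1$. These two points are therefore the only maximizers of $|\varphi_x|$, and they are nondegenerate.

The function and the ellipsoid depend smoothly on $\theta$. By compactness, $1-|\varphi_x|\ge c\min_\pm|z\pm\mathbf 1|^2$ on the ellipsoid for all $\theta$ close to the uniform vector. Homogeneity now gives $|\varphi_x(y)|\le|P_xy|^k$.

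Finally, let $|y|=1$ and $a=|P_xy|$. If $a<1/2$, the last assertion is immediate. Otherwise put $\hat y=P_xy/a$. Then
$$1-|\varphi_x(y)|=(1-a^k)+a^k(1-|\varphi_x(\hat y)|),\qquad|y-\hat y|^2=2(1-a),$$
and the assertion follows from the triangle inequality. □

*Proof of Theorem* 2.2. Except with probability $e^{-cn}$, every $U_i$ satisfies the assumption of Lemma 4.3. Condition on the norms of all blocks. The directions $u_i^s=U_i^s/|U_i^s|$ are then independent and uniform.

Write $\varphi_i=\varphi_{U_i}$ and $P_i=P_{U_i}$. The $a$th summand of $\varsigma_i\varphi_i$ has the form $b_{a,i}\prod_{s\ne a}\langle u_i^s,y^s\rangle$, where $b_{a,i}$ is fixed by the conditioning and $|b_{a,i}|\le C$.

Let $\delta>0$ be a small constant, to be chosen below; the constants $C$ do not depend on it. Take $N/n^{k-1}$ small enough and $n$ large enough that $\alpha\le\min(c,\alpha_0,\delta^2)$. For each $a$, apply Proposition 4.1 and Lemma 4.2 to the $k$ blocks other than $a$, after dividing the coefficients by a constant. Let $h$ be the sum of the $k+1$ resulting multilinear forms. It is a form of degree $k$ on $\mathbb R^n$.

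By (4.1) and Euler's identity,
$$h-\varsigma_i\varphi_i\ \text{ vanishes at }U_i\text{, together with its gradient.}\tag{4.6}$$
In particular, $h(U_i)=\varsigma_i$.

Let $|y|\le1$, and let $i$ be any index. Let $I$ consist of $i$ and the $k+1$ sets $I_0$ given by Lemma 4.2(b). Its size is bounded in terms of $k$ and $\delta$. For large $n$, we get
$$\Big|h(y)-\sum_{j\in I}\varsigma_j\varphi_j(y)\Big|\le C\delta,\qquad\sum_{j\in I}|P_jy|^2\le|y|^2+\delta .$$
Since $|\varphi_j(y)|\le|P_jy|^k$ and $k\ge3$, it follows that
$$|h(y)|\le C\delta+\max_j|P_jy|,\tag{4.7}$$
$$|h(y)-\varsigma_i\varphi_i(y)|\le C\delta+C|y-P_iy|^k.\tag{4.8}$$
By homogeneity, (4.8) also holds for $|y|\le2$, with a larger constant.

Now let $|y|=1$. If $|h(y)|\le1-\delta$, the required inequality holds with $c=\delta/2$. Otherwise, (4.7) gives an index $i$ with $|y-P_iy|^2\le C\delta$. Then (4.8) gives $|\varphi_i(y)|\ge1-C\delta$. By Lemma 4.3, after replacing $y$ by $-y$ if necessary, we have $|y-U_i|\le C\sqrt\delta$.

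Write $y=U_i+t_0e$ with $|e|=1$ and $t_0\ge0$, and put
$$f(t)=(h-\varsigma_i\varphi_i)(U_i+te).$$
By (4.6), $f$ has a double zero at $0$. For $0<\eta<1$, (4.8) gives $|f|\le C(\delta+\eta^k)$ on $[-\eta,\eta]$. All norms on polynomials of degree $k$ are equivalent, so
$$|f(t)|\le C\big(\delta\eta^{-2}+\eta^{k-2}\big)t^2\qquad(|t|\le\eta).$$
Choose $\eta$, and then $\delta$, so that the coefficient of $t^2$ is at most $c_1/2$ and $C\sqrt\delta\le\eta$. Lemma 4.3 now yields
$$|h(y)|\le|\varphi_i(y)|+|f(t_0)|\le1-\tfrac12c_1|y-U_i|^2.$$
The failure probabilities add up to at most $\exp(-cn^{1/4})$. □

## 5. The sample bound problem above the threshold.

In this section we prove Theorem 2.3. The measure $\mu$ is standard Gaussian, and
$$\mathcal P=\Big\{g:\ \deg g\le k,\ g\ge0,\ \int g\,d\mu=1\Big\}.$$

We use standard facts about the Hermite tensors $H_j(x)=E(x+\sqrt{-1}\,Y)^{\otimes j}$, where $Y$ has law $\mu$; see [14]. Every polynomial has an expansion $g=\sum_j\langle g_j,H_j\rangle$ with symmetric tensors $g_j$, and $\|g\|_{L^2(\mu)}^2=\sum_jj!\,|g_j|^2$. Hypercontractivity [18] gives $\|g\|_{L^2(\mu)}\le C$ for $g\in\mathcal P$.

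This last bound alone would lead to a sample size of order $n^k$. The next lemma uses nonnegativity a second time to gain a factor $n$.

### 5.1. The Gaussian width of the nonnegative polynomials.

LEMMA 5.1. *Let $k\ge4$. Let $\xi$ be a standard Gaussian vector in the space of polynomials of degree at most $k$, with the inner product of $L^2(\mu)$. Then*
$$E\sup_{g\in\mathcal P}|\langle g,\xi\rangle|\le Cn^{(k-1)/2}.$$

*Proof.* Put $l=k-1$. Let $\Xi$ be a random $k$-tensor whose entries are independent $N(0,1)$ variables when the last $l$ indices are distinct, and zero otherwise.

The components $g_j$ with $j<k$, and the entries of $g_k$ outside the support of $\Xi$, involve $O(n^l)$ coordinates. By the Cauchy–Schwarz inequality they contribute at most $Cn^{l/2}$. It remains to bound $E\sup_{\mathcal P}|\langle g_k,\Xi\rangle|$.

Let $(n)_l=n(n-1)\cdots(n-l+1)$. Define a random map $V:\mathbb R^n\to\mathbb R^n$ by
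$$V(x)_i=(n)_l^{-1/2}\sum_{i_1,\dots,i_l\text{ distinct}}\Xi_{i,i_1,\dots,i_l}\operatorname{sgn}(x_{i_1})\cdots\operatorname{sgn}(x_{i_l}).$$
Fix $x$ and $\tilde x$ with nonzero coordinates. The vectors $V(x)$ and $V(\tilde x)$ are standard Gaussian, with cross-covariance $\kappa(x,\tilde x)I$.

When $x$ and $\tilde x$ are independent with law $\mu$, the correlation $\kappa$ is a polynomial of degree $l$ in the independent signs $\operatorname{sgn}(x_i\tilde x_i)$. Its second moment is $l!/(n)_l$. Hypercontractivity for signs [18] gives $\|\kappa\|_{2k}\le Cn^{-l/2}$.

Put
$$M_{a,b}=\int H_a(V(x))\otimes H_b(x)\,d\mu(x).$$
For $g\in\mathcal P$, nonnegativity and the addition formula for Hermite tensors give
$$0\le\int g\Big(\frac{x+V(x)}{\sqrt2}\Big)d\mu(x)=\sum_{a+b\le k}2^{-(a+b)/2}\binom{a+b}a\langle g_{a+b},M_{a,b}\rangle.\tag{5.1}$$

The terms with $a=0$ add up to $1$. A product of the signs of $l$ distinct coordinates is orthogonal to all polynomials of degree less than $l$, so $M_{1,b}=0$ for $b<l$. Since $E|x_1|=\sqrt{2/\pi}$, the remaining term with $a=1$ is given by
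$$\langle g_k,M_{1,l}\rangle=l!\,(2/\pi)^{l/2}\,(n)_l^{-1/2}\,\langle g_k,\Xi\rangle .$$

Now let $a\ge2$. By Mehler's formula,
$$E_\Xi\langle H_a(V(x)),H_a(V(\tilde x))\rangle=\kappa^a\,E|H_a(Y)|^2,$$
and $E|H_a(Y)|^2\le Cn^a$. Also, $\langle H_b(x),H_b(\tilde x)\rangle$ has $L^2$ norm at most $Cn^{b/2}$. Expanding the square and using the Cauchy–Schwarz inequality, we obtain
$$E|M_{a,b}|^2\le Cn^{a-al/2+b/2}\le Cn^{(k-a(k-2))/2}\le C.$$
The last step uses $a\ge2$ and $k\ge4$.

Thus (5.1) gives, for all $g\in\mathcal P$,
$$-\langle g_k,\Xi\rangle\le Cn^{l/2}\Big(1+\sum_{a\ge2,\ a+b\le k}|M_{a,b}|\Big).$$
The right side does not depend on $g$, and its mean is at most $Cn^{l/2}$. The same argument applies to $-\Xi$. □

### 5.2. From the width to the sample.

*Proof of Theorem* 2.3. Put
$$\Delta=\sup_{g\in\mathcal P}\Big|\int g\,d\mu_N-1\Big|,\qquad\Gamma^2=\sup_{0\neq g,\ \deg g\le k}\frac{\sum_i|\nabla g(X_i)|^2}{\|g\|^2_{L^2(\mu)}}.$$
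Let $Y_1,\dots,Y_N$ be an independent copy of the sample. By (F1),
$$\|\Delta\|_n\le\frac CN\Big\|\sup_{g\in\mathcal P}\Big|\sum_i\langle\nabla g(X_i),Y_i\rangle\Big|\Big\|_n .$$
Given the sample, the inner sum is a Gaussian linear functional of $g$ with variance at most $\Gamma^2\|g\|_{L^2(\mu)}^2$. By (F2), Lemma 5.1, and Gaussian concentration,
$$\|\Delta\|_n\le\frac CN\|\Gamma\|_n\Big\|\sup_{g\in\mathcal P}|\langle g,\xi\rangle|\Big\|_n\le\frac CN\|\Gamma\|_n\big(n^{(k-1)/2}+\sqrt n\big).\tag{5.2}$$

To bound $\Gamma$, let $G_j$ be the matrix with columns $H_j(X_1),\dots,H_j(X_N)$. Each partial derivative of $g$ has degree at most $k-1$, and $\sum_a\|\partial_ag\|_{L^2(\mu)}^2\le k\|g\|_{L^2(\mu)}^2$. Hence $\Gamma\le C\sum_{j=0}^{k-1}\|G_j\|$.

We have $\|G_0\|=\sqrt N$. For $j\ge1$, the tensor $H_j$ has mean zero, and $DH_j(x)y$ is the symmetrization of $j\,y\otimes H_{j-1}(x)$. Applying (F1) $j$ times, we bound $\|G_j\|_n$ by a constant times the $L^n$ norm of a matrix whose columns are tensor products of $j$ independent standard Gaussian vectors.

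Now (3.2), with $m=n$ and after rescaling, gives $\|G_j\|_n\le C\sqrt{n^j+N}$. Since $N\ge n^{k-1}$, we conclude that $\|\Gamma\|_n\le C\sqrt N$.

By (5.2), $\|\Delta\|_n\le C\sqrt{n^{k-1}/N}$. Markov's inequality completes the proof. □

## 6. Concluding remarks.

For Gaussian data and fixed even $k\ge4$, the tight bounds of order $k$ can be learned from order $n^{k-1}$ observations by substituting the sample moments, and this order is necessary for that method. With a small multiple of $n^{k-1}$ observations, the sample moments determine the data set and the bounds offer no protection beyond the empirical distribution.

When $\binom{n+k/2}{k/2}\le N\le cn^{k-1}$, the collapse is invisible to sums of squares of degree $k$, since the sample moment matrix is positive definite. For example, the bound that they give for a single point outside the sample is positive, while the tight bound is zero.

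We have not determined the best constants or their growth in $k$, and Theorem 2.1(b) is proved only for Gaussian data. Whether a polynomial time algorithm can recover the data from their moments throughout the range of Theorem 2.1(a) is not addressed here.
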